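# The Worst-Case Price of Polynomial Memory in Safe Minimax Adaptive Control of Positive Systems Is a Squared Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much performance can be lost by compressing the data history in minimax adaptive control of positive linear systems. Disturbances are nonnegative, controllers are deterministic, and inputs obey a linear bound that preserves positivity for all unfalsified models. Let $n$ be the state dimension and $\gamma_\star$ the optimal $\ell_1$ gain to the state under unrestricted memory. For every compact model set with $\gamma_\star<\infty$, a safe controller with $n\gamma_\star$ bits of memory, up to logarithmic factors, attains gain $O(\gamma_\star^2)$. The exponent cannot be improved. For every $\varepsilon>0$, there are model sets with affine box uncertainty and $\gamma_\star$ polynomial in $n$ on which any gain below $\gamma_\star^{2-\varepsilon}$ requires $2^{\Omega(n)}$ bits. In contrast, for signed disturbances and a common input bound, polynomial memory attains the corresponding optimal gain within a factor $1+\varepsilon$. The upper bounds concern memory, not computation time.

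## 1 Introduction

An adaptive controller must decide what to remember. In linear quadratic minimax adaptive control, this decision costs nothing. The problem is a dynamic game whose state includes a cost-to-come function [2], and that function is determined by a covariance matrix of fixed size [3]. This compression underlies the known explicit solutions [4], [5].

Bencherki, Ohlin and Meijer [1] pursue the same program for positive systems with linear cost and nonnegative disturbances. An observation can then falsify a model outright. They show that the past enters only through a history vector and the set of unfalsified models, and they certify a controller for finite model sets. They also give two continuum classes whose consistency sets stay finite-dimensional, without performance guarantees. They ask which broader classes admit a fixed-size recursive hyperstate with certified performance.

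A complicated consistency set does not settle this question, since a good controller might not need to store it. It could approximate the set, or forget old data and experiment again. The real issue is how much gain is lost by the best controller with small memory. We show that the answer, in the worst case, is a squaring.

Several earlier ideas are used below. Restarting when the state exceeds a disturbance budget is a standard route to finite gain [6], [7]. Exponential knowledge states are familiar from finite games with imperfect information [8], and memory limits for partially observed Markov decision processes are studied in [9]. Those results do not transfer to the present setting, in which dynamics and costs are linear, all constraint sets may be convex, and the adversary may perturb every state. Our lower bound uses the clause encoding of circuits [10] and the counting argument of one-way communication complexity [11]. Related work on safe learning [12] and set-membership minimax control [13] does not restrict memory.

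**Contributions.**

- *(C1)* For every compact model set with finite optimal gain $\gamma_\star$, we construct a safe controller with gain $O(\gamma_\star^2)$ and $n\gamma_\star$ bits, up to logarithmic factors. It needs only a solution of the game on a horizon of length $O(\gamma_\star)$; see Section 3.
- *(C2)* We construct convex model sets on which every deterministic controller with subexponential memory has gain at least $\gamma_\star^{2-\varepsilon}$. This is the main result; see Section 4.
- *(C3)* We show that this loss disappears for signed disturbances under a common input bound. In terms of memory for near-optimal gain, this reverses the comparison of the two disturbance classes suggested by [1, Table 1]; see Section 5.

**Organization.** Section 2 states the problem, Sections 3–5 present the results, and Section 6 concludes. The main proofs are in the appendix.

**Notation.** Inequalities and $|\cdot|$ act entrywise, $\|\cdot\|$ is the $\ell_1$ norm, and $\mathbf 1$ is the all-ones vector. Logarithms have base two.

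## 2 Problem formulation

### 2.1 Positive system class

Consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0\ge0,\quad w_t\ge0, \tag{2.1}
$$
where $\theta=(A,B)$ is a fixed unknown element of $\mathcal M$.

**Assumption 1** (Models and input bounds). The set $\mathcal M\subset\mathbb R_+^{n\times n}\times\mathbb R^{n\times m}$ is compact. Each $\theta=(A,B)\in\mathcal M$ comes with a matrix $E_\theta\in\mathbb R_+^{m\times n}$ such that $A\ge|B|E_\theta$.

Following [1], define
$$
\mathcal C_t=\{(A,B)\in\mathcal M:\ x_{\tau+1}\ge Ax_\tau+Bu_\tau\ \text{ for all }\tau<t\},\qquad E(\mathcal C)=\inf_{\theta\in\mathcal C}E_\theta,
$$
with an entrywise infimum. A deterministic causal policy is *admissible*, or safe, if $|u_t|\le E(\mathcal C_t)x_t$ along all its trajectories. The input bound is *common* if $E_\theta=E$ for all $\theta$.

Let $L\ge2$ bound the sum of the entries of $2A$ over $\mathcal M$. If $|K|\le E_\theta$, then $F=A+BK$ satisfies
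$$
F\ge0,\qquad F\mathbf 1\le L\mathbf 1,\qquad \|Fx\|\le L\|x\|. \tag{2.2}
$$

### 2.2 A memory-constrained minimax problem

A policy has *gain at most* $\gamma$ if
$$
\sum_{t=0}^T\|x_t\|\le\gamma\Big(\|x_0\|+\sum_{t=0}^{T-1}\|w_t\|\Big) \tag{2.3}
$$
for all $\theta$, $x_0$, $w$ and $T$. Equivalently, its cost in [1, Problem 1], with $s=\mathbf 1$, $r=0$ and disturbance penalty $\gamma\mathbf 1$, is at most $\gamma\|x_0\|$. If (2.3) is required only for $T\le H$, we speak of gain *on horizon $H$*. Let $\gamma_\star\ge1$ be the infimum of the gains of admissible policies.

A *$b$-bit controller* is a policy of the form
$$
u_t=\psi_t(q_t,x_t),\qquad q_{t+1}=\phi_t(q_t,x_t,x_{t+1}),\qquad q_t\in\{0,1\}^b, \tag{2.4}
$$
with $q_0$ fixed. The maps are arbitrary, may depend on $\mathcal M$, and see their state arguments exactly.

**Problem 1.** Determine, in terms of $\gamma_\star$, the gain attainable by admissible controllers whose number of bits is polynomial in $n$, $m$, $\gamma_\star$ and $\log L$.

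**Remark 1.** We count bits because one unrestricted real variable can encode the entire history. Any recursive hyperstate stored as $d$ numbers of $p$ bits each gives a $dp$-bit controller.

## 3 A finite-memory hyperstate for compact model sets

The controller of this section runs a finite-horizon policy in epochs. It erases its memory when the state has contracted, or when the accumulated cost proves that a large disturbance has occurred. Within an epoch it rounds observations upward, at a rate chosen so that rounding never falsifies a consistent model.

**Theorem 1.** *Let Assumption 1 hold. Suppose that an admissible policy has gain at most $\gamma$ on the horizon $H=\lceil100\gamma\rceil$. Then there is an admissible time-invariant controller with gain at most $200\gamma^2$ and*
$$
b=O\big(n\gamma\log(2\gamma\log(nL))\big)
$$
*bits. The implied constant is absolute.*

*Proof.* See Appendix A.1. ∎

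**Remark 2.** The theorem has two consequences.

- *(i)* Every compact model set with $\gamma_\star<\infty$ admits a recursive hyperstate of fixed size, with exact safety and gain at most $201\gamma_\star^2$. No structure is required of $\mathcal C_t$, and no continuity of $\theta\mapsto E_\theta$.
- *(ii)* A guarantee on the infinite horizon follows from $O(\gamma)$ stages of the dynamic game, also for continuum model sets. We make no claim about the time needed to solve these stages.

## 4 Limits of history compression

The next theorem shows that no compression scheme avoids the squaring.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $k,P,G\ge2$ be integers, and put $D=G^P$ and $\Pi=(kPG)^{C_0}$. There is a model set $\mathcal M$ that is an affine image of a cube, satisfies Assumption 1 with a common input bound, and has*
$$
\max\{k,m\}\le n=O(kP^2),\qquad L\le\Pi D,
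$$
*such that:*

- *(i) $\gamma_\star\ge D$, and an admissible controller with $2^k+O(kP)$ bits has gain at most $\Pi D$.*
- *(ii) Every admissible controller with $b<2^{k-1}-n\log(\Pi D)$ bits has gain at least $D^2/\Pi$.*

*Proof.* See Appendix A.2. ∎

**Corollary 1** (Sharpness of the square). *Among affine images of cubes with a common input bound and $m\le n$, the following families exist.*

- *(i) For every $\varepsilon>0$, there are constants $c_\varepsilon,C_\varepsilon>0$ and model sets with $n$ arbitrarily large, $n\le\gamma_\star\le n^{C_\varepsilon}$ and $L\le n^{C_\varepsilon}$, on which every admissible controller with at most $2^{c_\varepsilon n}$ bits has gain at least $\gamma_\star^{2-\varepsilon}$. On the same sets, $O(2^n)$ bits suffice for gain $\gamma_\star^{1+\varepsilon}$.*
- *(ii) There are model sets with $\gamma_\star$ arbitrarily large, $n=O(\log^4\gamma_\star)$ and $L\le\gamma_\star^2$, on which every admissible controller with at most $\gamma_\star^{(\log\gamma_\star)/2}$ bits has gain at least $\gamma_\star^2/(\log\gamma_\star)^{O(1)}$.*

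*Proof.* Theorem 2 gives $D\le\gamma_\star\le\Pi D$, so $D^2/\Pi\ge\gamma_\star^2/\Pi^3$.

For *(i)*, fix $P\ge\max\{2,9C_0/\varepsilon\}$ and let $G=k\to\infty$. Then $n=\Theta(k)$ and $\Pi^3\le D^\varepsilon\le\gamma_\star^\varepsilon$. The memory threshold eventually exceeds $2^{k/2}$.

For *(ii)*, take $G=2$ and $k=P^2$, and let $P\to\infty$. Then $\log\gamma_\star=P+O(\log P)$ and $\Pi=P^{O(1)}$. The threshold eventually exceeds $2^{P^2-2}$. ∎

Together with Theorem 1, this answers Problem 1 in the worst case over model sets, up to a polylogarithmic factor in $\gamma_\star$.

**Remark 3** (Mechanism). The constructed plant repeatedly asks the controller to route a load to one of two tanks, one of which may drain slowly. Certain states reveal the right choice, but only if the controller's inputs advance a binary counter. As the counter runs, the adversary falsifies one of the two parameter values $\pm a$, for each $a\in\{\pm1\}^k$ in turn. Later routing decisions require knowing which one was falsified. The adversary keeps the state growing geometrically, so the controller cannot wait for it to empty and then start over.

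**Remark 4** (Scope). The lower bound covers time-varying controllers with unlimited computation, including those that hide information in the plant state through their inputs. It is a worst-case statement and does not exclude efficient representations for special classes, such as those in [1, Section 6].

## 5 Comparison with positivity-preserving disturbances

In the earlier formulation reviewed in [1, Section 6], the disturbance may have either sign, provided that $x_{t+1}\ge0$. No model is ever falsified, and the exact information state has one variable per model. Nevertheless, it can be compressed with almost no loss.

**Theorem 3.** *Let Assumption 1 hold with a common bound $E$. Suppose that a policy with $|u_t|\le Ex_t$ satisfies (2.3) for all signed disturbances that keep the state nonnegative. Then, for every $\varepsilon\in(0,1]$, a time-invariant controller with $|u_t|\le Ex_t$ and*
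$$
b=O\Big((n+m)\frac\gamma\varepsilon\log^2\frac{n\gamma L}{\varepsilon}\Big)
$$
*bits has gain at most $(1+\varepsilon)\gamma$ against the same disturbances.*

*Proof.* See Appendix A.3. ∎

Table 1 summarizes the difference.

**Table 1.** The two disturbance classes under a common input bound. In each column, $\gamma_\star$ is the optimal gain for that class.

| Property | Signed disturbances | Nonnegative disturbances |
|---|---|---|
| Effect of an old observation | A penalty that becomes negligible as the state grows | A falsification that is valid at every scale |
| Gain with polynomial memory | $(1+\varepsilon)\gamma_\star$ | $O(\gamma_\star^2)$, with a sharp exponent |
| Worst-case memory for gain $2\gamma_\star$ | Polynomial | At least exponential in $n$ |

## 6 Conclusion

For positive systems with nonnegative disturbances and linear input bounds, a safe hyperstate of fixed size exists whenever the optimal gain is finite. For deterministic controllers, restricting it to polynomial size squares the gain in the worst case, even under affine box uncertainty. Three questions remain open:

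- *(i)* Is the factor $\gamma$ in the memory bound of Theorem 1 necessary?
- *(ii)* Does the lower bound persist for interval matrices with independent entries, or for randomized controllers?
- *(iii)* For which model classes can the finite-horizon policy in Theorem 1 be computed efficiently?

## Appendix A Proofs

### A.1 Proof of Theorem 1

Let $\mu$ be the given policy. Put $\delta=1/(2H+2)$ and $e_\tau=L^{\tau-H}/(2n)$. Then
$$
(1+\delta)^{H+1}\le2,\qquad 6\gamma\delta\le\tfrac12,\qquad n\sum_{\tau=0}^He_\tau\le1.
$$

*The controller.* At the zero state, apply $u=0$. An epoch starts at a nonzero state $x$, and its *scale* $a$ is the largest integer power of two not exceeding $\|x\|$. Within the epoch, count time from zero and divide all signals by $a$, so that $1\le\|x_0\|<2$.

Obtain $\tilde x_\tau$ by rounding each entry of $(1+\delta)^\tau(x_\tau+e_\tau\mathbf 1)$ up to an integer power of $1+\delta$. Thus
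$$
(1+\delta)^\tau x_\tau\le\tilde x_\tau\le(1+\delta)^{\tau+1}(x_\tau+e_\tau\mathbf 1). \tag{A.1}
$$
Run $\mu$ on the virtual history $\tilde x_0,\dots,\tilde x_\tau$, and let $\tilde{\mathcal C}_\tau$ be the consistency set of that history. The virtual input can be written as
$$
\tilde u_\tau=K_\tau\tilde x_\tau,\qquad K_\tau=\Lambda_\tau E(\tilde{\mathcal C}_\tau),
$$
where $\Lambda_\tau$ is diagonal with entries in $[-1,1]$. Apply $u_\tau=K_\tau x_\tau$.

The epoch ends at the first $\tau\ge1$ with
$$
\|x_\tau\|<1\qquad\text{or}\qquad\sum_{i\le\tau}\|\tilde x_i\|\ge100\gamma. \tag{A.2}
$$
This happens by time $H$. The first nonzero state from that time onward starts the next epoch.

*Safety.* We claim that $\tilde{\mathcal C}_\tau$ contains the consistency set of the complete real history. This holds at $\tau=0$, where $\tilde{\mathcal C}_0=\mathcal M$.

Suppose it holds at $\tau$. Then $u_\tau$ is admissible. For any model that also survives the next real transition, $F=A+BK_\tau$ satisfies (2.2) and $Fx_\tau\le x_{\tau+1}$. Therefore
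$$
F\tilde x_\tau\le(1+\delta)^{\tau+1}(x_{\tau+1}+Le_\tau\mathbf 1)\le\tilde x_{\tau+1},
$$
which proves the claim. In particular, the virtual history is a trajectory of the true model under $\mu$ with nonnegative disturbances.

*Cost of one epoch.* By (A.1), the virtual disturbance of the true model satisfies
$$
\begin{aligned}
0\le\tilde w_\tau&\le(1+\delta)^{\tau+2}(x_{\tau+1}+e_{\tau+1}\mathbf 1)-(1+\delta)^\tau(x_{\tau+1}-w_\tau)\\
&\le2w_\tau+6\delta x_{\tau+1}+2e_{\tau+1}\mathbf 1.
\end{aligned}
$$
Let $S_\tau=\sum_{i\le\tau}\|x_i\|$ and $W_\tau=\sum_{i<\tau}\|w_i\|$. The gain bound for $\mu$ gives $S_\tau\le\gamma(6+2W_\tau+6\delta S_\tau)$, and hence
$$
S_\tau\le12\gamma+4\gamma W_\tau. \tag{A.3}
$$
Also, $\sum_{i\le\tau}\|\tilde x_i\|\le2S_\tau+2\le4S_\tau$. The second condition in (A.2) therefore implies $S_\tau\ge25\gamma$, and (A.3) then gives $\|x_\tau\|\le S_\tau\le8\gamma W_\tau$.

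*Summation over epochs.* Return to the original units. Let $a_i$ be the scale of epoch $i$, and let $W^{(i)}$ be the total disturbance between the starts of epochs $i$ and $i+1$. Then
$$
a_{i+1}\le a_i/2+8\gamma W^{(i)}.
$$
This also covers an epoch that ends at zero, since the next nonzero state is then a disturbance. Over any horizon with total disturbance $W$, it follows that $\sum_ia_i\le2(\|x_0\|+8\gamma W)$. By (A.3), the total cost is at most
$$
12\gamma\sum_ia_i+4\gamma W\le200\gamma^2(\|x_0\|+W).
$$

*Memory.* The controller stores the virtual states of the current epoch and the integer $\lfloor\log\|x_t\|\rfloor-\log a$, which lies in $[0,\log(100\gamma)]$. This integer and the current state determine $a$. There are at most $nH$ stored entries, each a power of $1+\delta$ in $[e_0,100\gamma]$. The number of such powers is $O(\gamma^2\log(nL))$, which gives the stated bound. ∎

### A.2 Proof of Theorem 2

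Write $X\lesssim Y$ if $X\le(kPG)^CY$ for an absolute constant $C$. The constant $C_0$ is chosen to dominate the finitely many constants that occur. Put $\eta=1/(16k)$ and $N=2^k$.

#### Construction of the model set

*Clauses.* Boolean variables take values in $\{\pm1\}$. A counter value $c\in\mathbb Z_{2N}$ has $k+1$ binary digits. Its leading digit is coded as $\omega(c)=1$ for $0\le c<N$, a *write value*, and as $\omega(c)=-1$ otherwise, a *read value*. The remaining digits form its *address* $a(c)\in\{\pm1\}^k$.

There are $P$ *stations*, indexed by $p\in\mathbb Z_P$. Each has $k+1$ *old* variables, coding a value $c'$, and $O(k)$ *new* variables, of which the first $k+1$ code a value $c$. Each station has $O(k)$ clauses with at most three literals:

- (a) The clause $y\vee\neg y$ for every new variable $y$.
- (b) Clauses expressing $c=c'$ if $p\ne1$, and $c=c'+1$ if $p=1$. The carries of this addition are further new variables.
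- (c) At station $0$, clauses expressing that $k$ further new variables equal $\omega(c)a(c)$.

At station $1$, append one extra literal, called *escape*, to each clause of type (b).

*States and inputs.* The notation $z\leftarrow f$ means that the next value of the state $z$ is $f$ plus its disturbance. Every literal $j$ receives a *defect* $\varphi_j$, which is a linear function of $(x,u)$.

Station $p$ has a *seed* $\zeta_p$ and a *load* $\lambda_p$, with
$$
\zeta_p\leftarrow0,\qquad\lambda_p\leftarrow D\zeta_p.
$$
Each of its new variables $y$ has an input $u_y$ with $|u_y|\le\zeta_p$. For $\nu=\pm1$, the literal "$y=\nu$" has defect $\zeta_p-\nu u_y$.

Each literal $j$ on the first $k+1$ new variables has a *register*
$$
\rho_j\leftarrow D\varphi_j.
$$
The corresponding literal on the old variables of station $p+1$ has defect $(G/D)\rho_j$.

At station $0$, let $u^a,u^{\omega a}\in\mathbb R^k$ be the inputs of the variables coding $a(c)$ and $\omega(c)a(c)$. Put
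$$
u^{\rm w}=\tfrac12(u^a+u^{\omega a}),\qquad u^{\rm r}=\tfrac12(u^a-u^{\omega a}).
$$
Introduce a parameter $\xi\in[-1,1]^k$ and two states
$$
o_\pm\leftarrow k\zeta_0\pm\xi^\top u^{\rm w}. \tag{A.4}
$$
There is also an input $e$ with $|e|\le o_++o_-$. The escape literal has defect
$$
G\big((4k-\tfrac12)\lambda_0/D-e\big).
$$

A *test* is a clause, or one additional symbol $*$ assigned to station $0$. Each test $\chi$ has a parameter $\sigma_\chi\in[-1,1]$. A clause $\chi$ at station $p$ has, for each literal $j\in\chi$, a parameter $\vartheta_{\chi j}\in[-1,1]$ and a *sensor* state $d_{\chi j}$. The test $*$ has one sensor $d_*$. Their dynamics are
$$
d_{\chi j}\leftarrow h(x)+D\Big(\sigma_\chi\zeta_p+\frac{\vartheta_{\chi j}\varphi_j}{\eta}\Big),\qquad
d_*\leftarrow h(x)+D\Big(\sigma_*\zeta_0+\frac{\xi^\top u^{\rm r}}{k-1/16}\Big), \tag{A.5}
$$
with the known offset
$$
h(x)=64k^2G\Big(D\sum_p\zeta_p+Do_++Do_-+\sum_p\lambda_p+\sum_j\rho_j\Big).
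$$

Finally, each test $\chi$ at station $p$ has an input $g_\chi$ with $|g_\chi|\le\lambda_p$. The two quantities $\lambda_p\pm g_\chi$ enter two delay lines of $P$ states each. These end in *tanks*
$$
z_\chi^\pm\leftarrow\Big(1-\frac1D\Big)\frac{1\pm\sigma_\chi}{2}\,z_\chi^\pm+(\text{last state of line }\pm). \tag{A.6}
$$

The pair $(A,B)$ is affine in $(\xi,\sigma,\vartheta)$, which ranges over a cube. The input constraints define a common bound $E$. In a sensor row, each coefficient of $h$ dominates the sum of the absolute values of the other contributions to that coefficient, including those of the input bounds. Hence $A\ge|B|E$ in these rows, and the right-hand sides in (A.5) lie in $[0,2h(x)]$. In the other rows, $A\ge|B|E$ is immediate. Counting gives $\max\{k,m\}\le n=O(kP^2)$ and $L\lesssim D$.

#### Proof of (i)

A unit initial mass in a tank with pole $1-1/D$ costs $D$. Thus $\gamma_\star\ge D$.

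For the upper bound, set $x_{-1}=0$, $u_{-1}=0$ and $w_{-1}=x_0$.

*Counters and table.* The controller keeps one counter at each station, initially zero, and a table of signs $\nu(a)$ for $a\in\{\pm1\}^k$. At each station it gives the new variables the values prescribed by the counter $c$ there, using the carries of $(c-1)+1$ at station $1$. It applies
$$
u_y=y\zeta_p,\qquad e=\min\{(4k-\tfrac12)\lambda_0/D,\ o_++o_-\}.
$$
After $x_{t+1}$ is observed, every counter moves to the next station. Only the counter leaving station $0$ may change its value:

- A read value is incremented.
- A write value with address $a$ is incremented if $o_{\nu,t+1}<(2k-\frac14)\zeta_{0,t}$ for some sign $\nu$. The controller then records $\nu(a)=\nu$.
- Otherwise the value is unchanged.

At a write value, $u^{\rm w}=\zeta_0a$. Since $w_t\ge0$, equation (A.4) shows that every record satisfies $\nu(a)\xi^\top a<k-\frac14$ for the true $\xi$. Hence
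$$
|\xi^\top a+\nu(a)/8|\le k-\tfrac18\le(1-\eta)(k-\tfrac1{16}). \tag{A.7}
$$
A counter reaches a read value only after every address has been recorded.

*Small defects.* At time $t$, every clause has a literal $j$, known to the controller, with
$$
|\varphi_j|\le4kG\|w_{t-1}\|/D. \tag{A.8}
$$
For a type (b) clause at station $1$, at $t=0$ or after an unchanged value, take the escape literal. Then (A.8) follows from
$$
o_{+,t}+o_{-,t}\ge(4k-\tfrac12)\zeta_{0,t-1},\qquad\lambda_{0,t}\le D\zeta_{0,t-1}+\|w_{t-1}\|.
$$
In every other case, take a true literal, with $c'$ the previous counter value of the preceding station (zero if $t=0$). A true new literal has defect zero. The register of a true old literal contains only disturbance.

*Routing.* Suppose $\zeta_{p,t}>0$. For a clause $\chi$ at station $p$, use the literal from (A.8) to form
$$
\hat\sigma_\chi=\frac{d_{\chi j,t+1}-h(x_t)}{D\zeta_{p,t}}.
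$$
Define $\hat\sigma_*$ in the same way from $d_*$, adding $\nu(a)/(8k-\frac12)$ if the counter has a read value with address $a$. Note that $u^{\rm r}=0$ at write values and $u^{\rm r}=\zeta_0a$ at read values. By (A.5), (A.7) and (A.8), every test satisfies
$$
|\hat\sigma_\chi-\sigma_\chi|\le1-\eta+\frac{\|w_t\|+64k^2G\|w_{t-1}\|}{D\zeta_{p,t}}. \tag{A.9}
$$
At time $t+1$, apply $g_\chi=\lambda_p$ if $\hat\sigma_\chi\le0$, and $g_\chi=-\lambda_p$ otherwise. If there is no estimate, apply $g_\chi=\lambda_p$.

If the last term in (A.9) is at most $\eta/2$, the selected tank has pole at most $1-\eta/4$. Otherwise,
$$
D\zeta_{p,t}\lesssim\|w_t\|+\|w_{t-1}\|. \tag{A.10}
$$

*Cost.* Fix a horizon $T$ and let $V=\sum_{t=-1}^{T-1}\|w_t\|$. The seeds and the states $o_\pm$ contribute $\lesssim V$ to the cost. The loads and registers therefore contribute $\lesssim DV$, and so do the sensors and delay lines.

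A unit of mass entering a tank costs at most $D$. It costs at most $4/\eta$ if the pole is at most $1-\eta/4$. Tank mass has three sources:

- Disturbances acting directly on loads, lines or tanks supply mass $\lesssim V$.
- The amounts $2D\zeta_{p,t}$ routed when (A.10) holds also total $\lesssim V$.
- The remaining amounts $2D\zeta_{p,t}$ total $\lesssim DV$ and enter tanks with pole at most $1-\eta/4$.

Each source costs $\lesssim DV$, so the gain is $\lesssim D$. The table, the counters, an increment flag and the routing signs occupy $2^k+O(kP)$ bits.

#### Proof of (ii)

Fix an admissible $b$-bit controller. We construct state sequences, called *plays*, and select the true parameter afterwards.

The initial state has $\zeta_0=1$ and all other entries zero. At time $t$, station $t\bmod P$ is *active*. Its seed will equal $G^t$, and all other seeds will be zero.

Call step $t$ *compliant* if every clause of the active station has a literal with $|\varphi_j|<\eta G^t$. In a compliant step, the clauses (a) give $|u_y|>(1-\eta)G^t$ for all new variables of that station. The signs of these inputs define an assignment, and in particular a counter value $c_t$. A new literal with defect below $\eta G^t$ is true under this assignment. Hence the clauses (c) hold when station $0$ is active.

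*Responses.* For $\Xi\subseteq\{\pm1\}^k$, let $\mathcal M_\Xi$ consist of all parameters with $\xi\in\operatorname{conv}(\Xi\cup\{0\})$. The *$\Xi$-response* to a compliant step $t$ is the following state $x_{t+1}$.

1. The seeds are as prescribed above.
2. If station $0$ is inactive at step $t$, then $o_\pm=0$. If it is active, then $o_\nu=2kG^t$ when $c_t$ is a write value and $\nu a(c_t)\in\Xi$, and $o_\nu=(2k-1)G^t$ otherwise.
3. Every other entry is the maximum of its right-hand side over $\mathcal M_\Xi$, rounded up to a multiple of $G^t$.

Every parameter in $\mathcal M_\Xi$ is consistent with this transition. Only rule 2 needs checking, and by convexity only for $\xi\in\Xi\cup\{0\}$. At a write value, $u^{\rm w}$ has the sign pattern $a(c_t)$, so $\nu\xi^\top u^{\rm w}\le(k-1)G^t$ unless $\xi=\nu a(c_t)$. At a read value, $|u^{\rm w}|\le\frac12G^t\mathbf 1$, and $k/2\le k-1$.

*Forced counting.* Whenever station $0$ is active with a write value, we will use a set $\Xi$ containing no pair $\pm a$. After any response at station $0$, we then have $o_++o_-\le(4k-1)G^t$ and $\lambda_0=DG^t$. The escape defect at step $t+1$ is thus at least $G^{t+1}/2$.

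At any station, an old literal that is false for $c_t$ has defect at least $G^{t+1}$ at step $t+1$. Compliance therefore forces the clauses (b) to hold without escape, with $c'=c_t$. As long as all steps are compliant,
$$
c_{iP}=c_0+i\pmod{2N}. \tag{A.11}
$$

*Traps.* Let $\chi$ be a test at the active station. A *$\chi$-trap* is a $\Xi$-response with two changes: the sensors of $\chi$ are set to $h(x_t)$, and $o_\pm=2kG^t$ if station $0$ is active. It is defined whether or not the step is compliant.

A parameter *fits* a step if, for every sensor of the active station, its right-hand side equals the value played before rounding. A response is fitted by taking $\sigma_\chi=1$ and $\vartheta_{\chi j}=\operatorname{sgn}\varphi_j$ at the active station. At station $0$, one also takes $\xi$ to maximize $\xi^\top u^{\rm r}$ over $\Xi\cup\{0\}$. Sensors of different stations have disjoint parameters, so these choices do not conflict over $P$ consecutive steps.

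**Lemma 1.** *Consider two plays, possibly identical, in which the steps before $t$ are compliant and answered by responses, and step $t$ is answered by a $\chi$-trap. Suppose that they share $(q_t,x_t,x_{t+1})$. Suppose also that each has a consistent parameter fitting all its steps in $(t-P,t]$, one with $\sigma_\chi=1$ and the other with $\sigma_\chi=-1$. Then the controller has gain $\gtrsim D^2$.*

*Proof.* Along responses, all entries of $x_\tau$ are $\lesssim DG^\tau$. The load created by the seed at time $i$ needs more than $P$ steps to reach a tank, and $DG^i=G^{i+P}$. Including the rounding increments, the tank contents at time $\tau$ are therefore $\lesssim G^\tau$.

Consider the disturbance that a consistent parameter assigns to step $\tau\le t$. The seeds, the states $o_\pm$, the tanks and the rounding contribute $\lesssim G^\tau$. Loads, registers and delay lines have known dynamics. Sensors of inactive stations do not depend on the parameter, since the seeds and defects there vanish. Sensors of the active station contribute $\lesssim DG^\tau$, and nothing beyond rounding if the parameter fits the step. For each of the two given parameters,
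$$
\|x_0\|+\sum_{\tau\le t}\|w_\tau\|\lesssim\sum_{\tau\le t}G^\tau+D\sum_{\tau\le t-P}G^\tau\lesssim G^t.
$$

By (2.4), the input $g_\chi$ at time $t+1$ is the same in both plays. It sends at least $DG^t$ into one of the two lines. Choose the play whose parameter gives the tank of that line the pole $1-1/D$, and set all later disturbances to zero. The total cost is at least $D^2G^t$. ∎

*Noncompliance.* Suppose that a play uses $\Xi$-responses and that step $t$ is its first noncompliant step. Some clause $\chi$ of the active station then has $|\varphi_j|\ge\eta G^t$ for all $j\in\chi$. Play a $\chi$-trap. For either value $\sigma_\chi=\pm1$, the choice
$$
\vartheta_{\chi j}=-\sigma_\chi\,\eta G^t/\varphi_j\in[-1,1] \tag{A.12}
$$
makes all sensors of $\chi$ predict $h(x_t)$. Choose the remaining parameters to fit the steps in $(t-P,t]$. Both resulting parameters lie in $\mathcal M_\Xi$ and are consistent, so Lemma 1 applies.

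*Two histories with the same memory.* We may thus assume that step $0$ is compliant. Let
$$
T=P\cdot\big((N-c_0)\bmod2N\big).
$$
There are $2^{N/2}$ sets $\Sigma\subset\{\pm1\}^k$ containing exactly one element of each pair $\pm a$. For each of them, play $\Sigma$-responses at steps $0,\dots,T-1$. By the preceding paragraph, we may assume that all these steps are compliant.

If $T\ge1$, the entries of $x_T$ are multiples of $G^{T-1}$ of size $\lesssim DG^T$. If $T=0$, there is only one $x_T$. The number of possible pairs $(q_T,x_T)$ is therefore at most
$$
2^b(\Pi D)^n<2^{N/2}.
$$
Hence two distinct sets $\Sigma,\Sigma'$ lead to the same pair. Choose $a\in\Sigma$ with $-a\in\Sigma'$.

From step $T$ onward, use $(\Sigma\cup\Sigma')$-responses in both plays. The plays then coincide, and $\mathcal M_\Sigma$ and $\mathcal M_{\Sigma'}$ remain consistent with their respective histories. By (A.11), as long as the controller complies, station $0$ runs through the read values $N,N+1,\dots$. It reaches the address $a$ before any write value. There are two cases.

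*Case 1: a step $t$ is noncompliant before or at that visit.* Take the first such step. The unique step of station $0$ in $(t-P,t]$ is not earlier than $T$. The maximizer $\xi$ needed to fit it lies in $\Sigma\cup\{0\}$ or in $\Sigma'\cup\{0\}$. Select the corresponding play and use (A.12) as before. Lemma 1 applies.

*Case 2: the address $a$ is read in a compliant step $t$.* Then
$$
a^\top u^{\rm r}>k(1-\eta)G^t=(k-\tfrac1{16})G^t,
$$
so $\alpha=(k-\frac1{16})G^t/(a^\top u^{\rm r})$ lies in $(0,1)$. Play a $*$-trap. Take
$$
(\xi,\sigma_*)=(\alpha a,-1)\ \text{ in the }\Sigma\text{ play},\qquad(\xi,\sigma_*)=(-\alpha a,1)\ \text{ in the }\Sigma'\text{ play}.
$$
Both predict $d_*=h(x_t)$. In each play, choose the clause parameters to fit the steps in $(t-P,t]$. The resulting parameters lie in $\mathcal M_\Sigma$ and $\mathcal M_{\Sigma'}$, respectively, and are consistent. Lemma 1 applies again.

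In all cases the gain is $\gtrsim D^2$, which proves *(ii)*. ∎

### A.3 Proof of Theorem 3

*Winning pairs.* Write $F_\theta(\Lambda)=A+B\Lambda E$, where $\Lambda$ is diagonal with entries in $[-1,1]$. For $x\ge0$ and $f:\mathcal M\to\mathbb R$, call $(x,f)$ *winning* if some policy with $|u_t|\le Ex_t$, started at $x$, ensures
$$
f(\theta)+\sum_{t\le T}\|x_t\|-\gamma\sum_{t<T}\|x_{t+1}-Ax_t-Bu_t\|\le0
$$
for all $\theta$, all $T$ and all nonnegative state sequences.

By hypothesis, $(x,-\gamma\|x\|)$ is winning. Decreasing $f$ preserves the property. If $(x,f)$ is winning, then $f+\|x\|\le0$. Moreover, the first input of a witnessing policy gives a matrix $\Lambda$ such that
$$
\big(v,\ f+\|x\|-\gamma\|v-F_\theta(\Lambda)x\|\big)\quad\text{is winning for every }v\ge0. \tag{A.13}
$$

Put $\beta=\varepsilon/(10\gamma)$. Choose an integer $H=O(\beta^{-1}\log(\gamma L/\beta))$ with $6\gamma L(1+\beta/2)^{-H}\le\beta^2$, and let $\delta=\beta^2/(12\gamma LH)$.

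*Epochs.* Apply $u=0$ at the zero state. An epoch starts at a nonzero state, and time is counted from its start. Let $a_t$ be the largest integer power of two not exceeding $\|x_t\|$. The *current grid* is $(\delta a_t/n)\mathbb Z$, and $\tilde x_t$ is $x_t$ rounded down to this grid.

Let $S_t=\sum_{i\le t}\|x_i\|$. The controller stores $\hat S_t$, defined as $\hat S_{t-1}+\|x_t\|$ rounded down to a multiple of $a_t/2$, with $\hat S_{-1}=0$. Thus $S_t/2\le\hat S_t\le S_t$.

If $\|x_{t+1}\|\le\beta\hat S_t$, the epoch ends with $x_t$, and the next nonzero state starts a new one. Otherwise,
$$
S_{t+1}\ge(1+\beta/2)S_t,\qquad S_{t+1}\le3\|x_{t+1}\|/\beta. \tag{A.14}
$$

*Update.* The controller maintains a winning pair $(\tilde x_t,f_t)$ with
$$
f_t(\theta)=\kappa-\gamma\sum_i\|v_i-F_\theta(\Lambda_i)z_i\|.
$$
The sum has at most $H$ terms. The number $\kappa$ and the entries of $v_i,z_i$ lie on the current grid, and the entries of $\Lambda_i$ lie in $\delta\mathbb Z$. Initially, $f_0$ is $-\gamma\|\tilde x_0\|$ rounded down to the grid.

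Choose $\Lambda$ from (A.13) and apply $u_t=\Lambda E\tilde x_t$, which satisfies $|u_t|\le Ex_t$. If the epoch continues, form
$$
\hat f=f_t+\|\tilde x_t\|-\gamma\|\tilde x_{t+1}-F_\theta(\Lambda)\tilde x_t\|.
$$
Delete the oldest term if there are $H+1$, and round all data toward zero onto their new grids. By (2.2) and (A.14), this changes the function uniformly by at most
$$
\Big[\frac{3\gamma L}{\beta}(1+\beta/2)^{-H}+\delta\Big(1+2\gamma LH+\frac{3\gamma L}{\beta}\Big)\Big]\|x_{t+1}\|\le\beta\|x_{t+1}\|.
$$
Now lower $\kappa$ by a grid point between $\beta\|x_{t+1}\|$ and $2\beta\|x_{t+1}\|$. The result $f_{t+1}$ satisfies
$$
\hat f-3\beta\|x_{t+1}\|\le f_{t+1}\le\hat f, \tag{A.15}
$$
so $(\tilde x_{t+1},f_{t+1})$ is winning.

*Gain.* For the true model,
$$
\|\tilde x_{t+1}-F_\theta(\Lambda)\tilde x_t\|\le\|w_t\|+\delta L\|x_t\|+\delta\|x_{t+1}\|.
$$
Telescope (A.15), and use $f_T+\|\tilde x_T\|\le0$ and $3\gamma L\delta\le\beta$. Within each epoch, this gives
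$$
(1-4\beta)S_T\le\gamma\Big(\|x_0\|+\sum_{t<T}\|w_t\|\Big).
$$
Apart from the original initial state, the first state of an epoch either has norm at most $\beta$ times the cost of the preceding epoch, or is a disturbance applied at the zero state. Summing over epochs bounds the gain by
$$
\frac{\gamma}{1-4\beta-\gamma\beta}\le\frac{\gamma}{1-\varepsilon/2}\le(1+\varepsilon)\gamma.
$$

*Memory.* The quantities $|\kappa|$, $\|v_i\|$, $\|z_i\|$ and $\hat S_t$ are $O(\gamma S_t)=O(\gamma a_t/\beta)$, and the current state determines $a_t$. Each of the $O((n+m)H)$ stored numbers therefore takes $O(\log(n\gamma L/\varepsilon))$ bits. ∎
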